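# On the Computational Price of Robustness in Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Value-at-Risk (CVaR) can be learned from heavy-tailed, contaminated data under a single moment assumption on the loss, but the estimators that attain the best rates search an exponentially large net. We determine what must be given up to avoid this search when the problem is convex.

Let $d$ be the dimension and let $\eta=\epsilon+\log(1/\delta)/n$ combine the contamination and confidence levels. With a bounded $(1+\lambda)$-th moment, exhaustive search has excess risk of order $(d/n+\eta)^{\lambda/(1+\lambda)}$, up to a logarithm. We prove that the best polynomial-time rate is $(d\eta)^{\lambda/(1+\lambda)}$, up to a logarithm and a factor $d^{o(1)}$. Efficient learners therefore need about $d\cdot\log(1/\delta)$ samples instead of $d+\log(1/\delta)$, and they tolerate a contamination of about $1/d$ instead of a constant.

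The lower bound is unconditional in the oracle model of convex optimization, and it holds for ordinary algorithms unless $\mathrm{NP}=\mathrm{RP}$. It applies to long-only portfolio selection, to ordinary expected risk, and to uncontaminated i.i.d. data. The proof rests on a new one-sided inequality for probability tensors with nearly uniform conditionals.

## 1 Introduction

For bounded losses, empirical risk minimization (ERM) pays for dimension and confidence additively: about $d+\log(1/\delta)$ samples suffice. The theory of heavy-tailed learning shows that the same holds under weak moment assumptions if ERM is replaced by a truncated or median-of-means procedure. Such procedures also survive a constant fraction of corrupted observations.

Mulumudi, Manupriya, Aminian and Raj [18] give a guarantee of this kind for CVaR. They assume a nonnegative loss whose $(1+\lambda)$-th moment is bounded over the hypothesis class. They also point out that their estimator, which enumerates a net, is practical only in low dimension. Truncation and medians both destroy convexity, so the difficulty arises even when ordinary CVaR minimization is a linear program.

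For Euclidean mean estimation, the analogous exponential-time procedures were eventually replaced by efficient ones. We show that this cannot happen for convex learning in general, and we identify the best efficient rate. It is attained by splitting the sample into blocks, running ERM on each block, and keeping the best result.

**Contributions:**

- **The polynomial-time rate (Sections 3.1 and 4.1).** Splitting the sample multiplies $\eta$ by about $d$. For every $\gamma>0$, a learner that reduces this factor below the order $d^{1-\gamma}$ needs $\exp(d^{\Omega(\gamma^2)})$ oracle calls.
- **NP-hardness with the same exponent (Section 4.2).** The lower bound persists when the learner can read the program that defines the feasible set.
- **The source of the difficulty (Sections 3.2 and 4.3).** If a portfolio's gains and losses both have bounded moments, a factor $d^{1/(1+\lambda)}$ is achievable. The factor $d$ appears when only losses are controlled. Our construction uses rare gains to conceal rare losses.

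### 1.1 Related Work

Median-of-means procedures give near-optimal confidence bounds for regression and for mean estimation in general norms [16, 17]. Efficient versions are known for Euclidean means [6, 11]. Efficient robust convex optimization has been studied under Euclidean moment conditions on gradients [5, 21]. Sharp statistical rates under such conditions are given in [24].

Cherapanamjeri et al. [4] ask whether efficiency and high-confidence accuracy can conflict under weak moment assumptions. They give evidence for a polynomial gap in covariance estimation, for median-of-means methods and low-degree tests. Barriers for other robust problems have been derived from small-set expansion [10, 12]. Chen and Cherapanamjeri [3] prove that affine-equivariant mean estimators have error about $\sqrt{d\eta}$. Their rate resembles ours, but its cause is a symmetry imposed on the estimator. Our lower bounds restrict only computation.

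Our upper bounds use classical ideas: repetition to gain confidence [13, 19] and small subsamples to avoid corruptions [14]. Hiding part of a convex body from an oracle is also classical [1]. The passage from oracle lower bounds to NP-hardness through list decoding is due to Dobzinski and Vondrák [7], and the code we use comes from [9, 20]. The new ingredients are Theorem 4.3 and the learning problems built from it.

## 2 Background and Problem Formulation

### 2.1 Conditional Value-at-Risk

For a random variable $X\ge0$ and $\alpha\in(0,1]$, the Rockafellar–Uryasev formula [22] reads
$$
\mathrm{CVaR}_\alpha(X)=\min_{\theta\ge0}\Big\{\theta+\frac1\alpha\,\mathbb E(X-\theta)_+\Big\}.
$$
This functional is monotone and convex, and it equals $\mathbb EX$ when $\alpha=1$. We use two standard bounds:

- $\mathrm{CVaR}_\alpha(X)\le\mathbb EX/\alpha$, with equality if $\mathbb P(X>0)\le\alpha$;
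- $\mathrm{CVaR}_\alpha(X)\le(\mathbb EX^p/\alpha)^{1/p}$ for $p\ge1$.

### 2.2 Setup, Notation and Assumptions

Throughout, $p=1+\lambda$ and $\nu=\lambda/(1+\lambda)$.

**Assumption 2.1 (Convexity).** The set $\mathcal H\subset\mathbb R^d$ is compact and convex, with $B(0,1)\subset\mathcal H\subset B(0,(d+1)^3)$. Each loss $\ell(\cdot,z):\mathbb R^d\to[0,\infty)$ is convex.

**Assumption 2.2 (Moment).** $\mathbb E_P\,\ell(h,Z)^{p}\le M$ for every $h\in\mathcal H$.

Write $R_\alpha(h)=\mathrm{CVaR}_\alpha(\ell(h,Z))$. Let $h^*$ be a minimizer over $\mathcal H$; one exists by Fatou's lemma and compactness. The *excess risk* of $h\in\mathcal H$ is $R_\alpha(h)-R_\alpha(h^*)$. A point outside $\mathcal H$ is assigned infinite excess risk.

**Data.** We draw $Z_1,\dots,Z_n$ independently from $P$, and an adversary replaces at most $\epsilon n$ of them. In the upper bounds the adversary may inspect the sample. In the lower bounds it does not. The learner knows $M,\lambda,\alpha,\epsilon$ and the failure probability $\delta\le1/16$. Put
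$$
\eta=\epsilon+\frac{\log(1/\delta)}n,\qquad 
\Delta(\rho)=\frac{M^{1/p}}{\alpha}\min\{\rho,\alpha\}^{\nu}.
$$
Every feasible point has excess risk at most $\Delta(\alpha)=(M/\alpha)^{1/p}$.

**Computation.** The learner may be randomized. It can evaluate losses and subgradients. It accesses $\mathcal H$ through *queries* of three kinds: separation, linear maximization, and Euclidean projection. It must work with any oracle that answers these correctly. Except in Section 4.2, running time counts oracle calls and arithmetic operations.

## 3 Robust Learning of CVaR

### 3.1 Rates with and without a Time Constraint

**Theorem 3.1 (Upper bounds).** *Suppose Assumptions 2.1 and 2.2 hold, $\lambda\in(0,1]$, and $\eta\le1/2$. There is a universal constant $C$ such that each of the following holds with probability at least $1-\delta$.*

*(i) A learner running in time $n^{O(d)}$ has excess risk at most*
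$$C\,\Delta\Big(\frac{d\log n}{n}+\eta\Big).$$

*(ii) A learner running in time polynomial in $n$ and $d$ has excess risk at most*
$$C\,\Delta\big(d\,\eta\log(1/\eta)\big).$$

**Discussion.** Part (i) is a rate of the type obtained in [18], with convexity replacing their covering assumption. The learner in (ii) minimizes empirical CVaR on each of $\lceil8\eta n\rceil$ blocks. It returns the candidate with the smallest truncated empirical CVaR on the whole sample.

### 3.2 Two-Sided Moments

**Proposition 3.2.** *In the setting of Theorem 3.1, suppose that $\ell(h,z)=A_z(h)_+$ for an observed affine function $A_z$, and that $\mathbb E|A_Z(h)|^p\le M$ on $\mathcal H$. Then a polynomial-time learner has, with probability at least $1-\delta$, excess risk at most*
$$C\,\Delta\Big(\frac{d\log n}n+d^{1/(1+\lambda)}\eta\Big).$$

**Discussion.** With two-sided second moments, as in mean estimation, discarding large observations already reduces the factor $d$ to $\sqrt d$. A lower bound matching Theorem 3.1(ii) must therefore use the fact that Assumption 2.2 controls only one tail of $A_Z(h)$.

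## 4 Computational Limits of Robustness

### 4.1 An Unconditional Lower Bound

The following is our main result.

**Theorem 4.1 (Sample splitting is nearly optimal).** *Fix $\lambda>0$ and $\gamma\in(0,1)$, and let $r=\lceil3/\gamma\rceil$. There are $c>0$ and $d_0$, depending only on $\lambda$ and $\gamma$, such that the following holds for all $d\ge d_0$ and all $n,M,\alpha,\epsilon$ and $\delta\le1/16$.*

*For every learner that makes at most $\exp(d^{1/r^2})$ queries, there is an instance satisfying Assumptions 2.1 and 2.2 on which, with probability greater than $\delta$, its excess risk is at least*
$$
c\,\Delta\big(d^{1-\gamma}\eta\big)
=c\,\frac{M^{1/(1+\lambda)}}{\alpha}\,
\min\Big\{\alpha,\ d^{1-\gamma}\Big(\epsilon+\frac{\log(1/\delta)}n\Big)\Big\}^{\frac{\lambda}{1+\lambda}} .
$$
*For learners that make at most $d^a$ queries, with $a$ fixed, the bound improves for large $d$ to*
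$$
\exp\big(-C_{\lambda,a}\sqrt{\log d\,\log\log d}\big)\,\Delta(d\eta).
$$
*The learner may know the loss function completely and may compute without limit between queries.*

**Discussion.** Suppose we want excess risk at most $\zeta$ times the trivial bound $\Delta(\alpha)$, where $\zeta<c$. The theorem forces $d^{1-\gamma}\eta\le\alpha(\zeta/c)^{1/\nu}$. For $\lambda\le1$ and fixed small $\zeta$, we obtain the following picture, with logarithms suppressed.

| Learner | Sample size | Tolerated contamination |
|---|---|---|
| Exhaustive search | $(d+\log(1/\delta))/\alpha$ | $\alpha$ |
| Split and select | $d\log(1/\delta)/\alpha$ | $\alpha/d$ |
| Any learner within the query budget | at least $d^{1-\gamma}\log(1/\delta)/\alpha$ | at most $\alpha/d^{1-\gamma}$ |

At $\delta=e^{-d}$, the gap in sample size is nearly quadratic, even without contamination. The lower bound holds for every finite $\lambda$, so assuming more moments does not remove it. Taking $\alpha=1$ gives the same conclusions for ordinary stochastic convex optimization.

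Up to a change of coordinates and unused coordinates, the hard instances have $\ell(h,z)=\langle h,z\rangle_+$, and $\mathcal H$ is a polytope inside a simplex. In these instances $Z=0$ with probability at least $1/2$. For $\alpha\le1/2$, the objective is therefore exactly the CVaR of the portfolio loss $\langle h,Z\rangle$.

### 4.2 NP-Hardness

We now use the Turing model. The loss is the positive part of a rational affine function. The set $\mathcal H$ is a rational polytope, and the input includes the code of a polynomial-time program for separation and linear maximization over it.

**Theorem 4.2.** *Fix $\lambda>0$ and $\gamma\in(0,1)$. Let $n,\alpha,\epsilon,\delta$ be rational-valued functions of $d$, computable in time polynomial in $d$, with $n$ polynomially bounded and $\delta\le1/16$. There is $c'=c'(\lambda,\gamma)>0$ with the following property. If a randomized polynomial-time algorithm has excess risk less than $c'\Delta(d^{1-\gamma}\eta)$, with probability at least $1-\delta$, on every such instance satisfying Assumptions 2.1 and 2.2, then $\mathrm{NP}=\mathrm{RP}$.*

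### 4.3 A One-Sided Inequality for Nearly Uniform Tensors

The lower bounds need a feasible point whose loss vanishes outside an event of probability about $1/d$. At every point that the learner can find, the loss must instead have mean and $p$-th moment of constant order. We obtain both properties from the following construction.

Fix integers $r,s\ge2$ and $k\ge1$. Put $N=s^r$ and $\tau=1/(6r)$. A *density* is a function $h:[s]^r\to[0,\infty)$ with average $1$. A *line in direction $m$* is obtained by fixing every coordinate except the $m$-th. Let $h_{-m}(u)$ be the average of $h$ over the line in direction $m$ through $u$.

Let $\mathcal H_0$ be the polytope of densities satisfying, for every $m$, every line in direction $m$, and every *test* $T\subset[s]$,
$$
\frac1s\sum_{u_m\in T}h(u)\le\Big(\frac{|T|}{s}+\tau\Big)h_{-m}(u). \tag{1}
$$
Equivalently, the average of $(h-h_{-m})_+$ over each such line is at most $\tau h_{-m}$. Thus each coordinate, conditionally on the others, is within total variation distance $\tau$ of uniform.

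A *box* is a tuple $E=(E_1,\dots,E_r)$ whose sides $E_m$ belong to $[s]^k$. Let $\mu$ be the uniform distribution on boxes. Write $\langle f\rangle_E$ for the average of $f$ over $E_1\times\dots\times E_r$, counted with multiplicity. Define the linear functional
$$
a(h,E)=\Big\langle\Big(1-\frac1{2r}\Big)\sum_{m=1}^r h_{-m}-(r-1)\,h\Big\rangle_E .
$$

**Theorem 4.3.** *Every density satisfies $\mathbb E_\mu\,a(h,E)=1/2$ and $a(h,E)\le rN$. Every $h\in\mathcal H_0$ also satisfies*
$$
\mu\big\{a(h,E)>(6r)^r\big\}\le rN e^{-2k\tau^2}.
$$

**Discussion.** The threshold $(6r)^r$ does not depend on $s$, although densities in $\mathcal H_0$ can have spikes of order $N$. When a spike makes the positive terms of $a$ large, the negative term almost always compensates.

A product density supported on $U^r$, for a small set $U$, behaves differently. Its value of $a$ is zero unless $r-1$ sides of the box meet $U$, an event of probability roughly $N^{-1+1/r}$. Yet for random $U$ it satisfies any fixed inequality (1) with overwhelming probability. It can therefore be added to $\mathcal H_0$ without the learner noticing.

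## 5 Conclusion

Under convexity and a moment bound on the loss, polynomial time multiplies both the contamination level and $\log(1/\delta)$ by essentially the dimension. A general efficient method cannot improve on sample splitting by any fixed power of $d$.

Our bounds leave a factor $d^{o(1)}\log(1/\eta)$ undetermined, and they concern the worst case over feasible sets. We do not know whether Theorem 4.2 holds for polytopes given by an explicit list of inequalities.

# Appendix

## A Justification of Assumptions

Assumption 2.2 is the moment assumption of [18]. We impose no Lipschitz or pseudo-dimension condition. The losses in the lower bounds are positive parts of affine functions, so they also have pseudo-dimension $O(d)$.

The two balls in Assumption 2.1 are a normalization. A convex body with a separation oracle and known inner and outer balls can be put in this position by an affine map in polynomial time [8, Section 4.6]. Such a map changes neither the risk nor the moment bound.

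## B Robust Learning of CVaR

Rescale so that $M=1$. Each proof in this section defines a number $\rho$ using a large universal constant $C_0$. If $\rho\ge\alpha$, any feasible point satisfies the claimed bound. We may therefore assume $\rho<\alpha\le1$ and prove that the excess risk is $O(\rho^\nu/\alpha)$.

We use the grid $\Gamma=\mathcal H\cap(\xi/d)\mathbb Z^d$, which satisfies $|\Gamma|\le(3(d+1)^4/\xi)^d$, and the two lemmas of Appendix D. Let $\widetilde R(h)$ be the empirical CVaR of the observed losses truncated at $\rho^{-1/p}$.

### B.1 Proof of Theorem 3.1

**(i)** Take $\rho=C_0(d\log n/n+\eta)$ and $\xi=1/n$, and minimize $\widetilde R$ over $\Gamma$. Since $d\le n$, we have $\log|\Gamma|=O(d\log n)$. By Lemma D.2, with probability at least $1-\delta$,
$$
|\widetilde R(h)-R_\alpha(h)|\le7\rho^\nu/\alpha\qquad\text{for all }h\in\Gamma. \tag{2}
$$
Since $R_\alpha\le1/\alpha$ on $\mathcal H$, Lemma D.1(a) gives $\min_\Gamma R_\alpha\le R_\alpha(h^*)+\xi/\alpha$. This proves (i).

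**(ii)** Take $\rho=C_0d\eta\log(1/\eta)$ and $\xi=\eta/d$. From $\rho<1$ we get $d\le1/\eta$ and $\eta\le1/9$. In particular, $\log|\Gamma|=O(d\log(1/\eta))$.

Form $K=\lceil8\eta n\rceil$ disjoint blocks of size $n_0=\lfloor n/K\rfloor$. Because $\eta n>2$, we have $K\le9\eta n$ and $n_0\ge1/(18\eta)$. Apply Lemma D.1(b) to the untruncated empirical CVaR of each observed block. This gives candidates $h_1,\dots,h_K\in\Gamma$. Return the one that minimizes $\widetilde R$.

Let $F_j$ be the empirical CVaR of block $j$ before corruption. Call the block *good* if all three of the following hold:

1. $R_\alpha(h)\le F_j(h)+6\rho^\nu/\alpha$ for all $h\in\Gamma$;
2. $\max_iF_j(\pm e_i)\le16d/\alpha$;
3. $F_j(h^*)\le R_\alpha(h^*)+24n_0^{-\nu}/\alpha$.

Each condition fails with probability at most $1/8$. For the first, use Lemma D.2 on the block, noting that $\rho n_0\ge C_0d\log(1/\eta)/18$ and that truncation only lowers CVaR. For the second, use $\mathbb EF_j(\pm e_i)\le1/\alpha$ and Markov's inequality.

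For the third, let $\theta^*$ be an optimal threshold for $h^*$, and put $Y=(\ell(h^*,Z)-\theta^*)_+$. If $\bar Y$ is its block average, then $F_j(h^*)-R_\alpha(h^*)\le(\bar Y-\mathbb EY)/\alpha$. Splitting $Y$ at $t=n_0^{1/p}$ gives
$$
\mathbb E|\bar Y-\mathbb EY|\le\sqrt{t^{2-p}/n_0}+2t^{1-p}=3n_0^{-\nu},
$$
and Markov's inequality applies again.

The blocks are independent and each is good with probability at least $5/8$. By Hoeffding's inequality, more than $K/8\ge\epsilon n$ blocks are good, except with probability $e^{-K/2}\le\delta/2$. Some good block $j$ is then uncorrupted. For this block,
$$
R_\alpha(h_j)\le R_\alpha(h^*)+\frac{6\rho^\nu+32\eta+24n_0^{-\nu}}{\alpha}=R_\alpha(h^*)+O(\rho^\nu/\alpha).
$$
Finally, $\rho n\ge C_0d\log(1/\eta)\log(1/\delta)$, so (2) holds with probability at least $1-\delta/2$. The risk of the selected candidate then exceeds that of $h_j$ by at most $14\rho^\nu/\alpha$. ∎

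### B.2 Proof of Proposition 3.2

Lewis's theorem [15] states that every $j$-dimensional subspace of $L_p$ has a basis $f_1,\dots,f_j$ such that $\mathbb E f_if_lG^{p-2}=\mathbf 1\{i=l\}$, where $G=(\sum f_i^2)^{1/2}$. Thus $\mathbb EG^p=j$. For $f=\sum c_if_i$ and $p\le2$, we have $|f|\le\|c\|_2G$ and
$$\|c\|_2^2=\mathbb Ef^2G^{p-2}\le\|c\|_2^{2-p}\,\mathbb E|f|^p.$$
Hence $|f|\le\|f\|_pG$. The functions $z\mapsto A_z(h)$ span a space of dimension at most $d+1$. It follows that $V(z)=\max_{h\in\mathcal H}\ell(h,z)$ satisfies $\mathbb EV^p\le d+1$. One query computes $V(z)$.

Put $\omega=(d+1)^{1/p}$, $\rho=C_0(d\log n/n+\omega\eta)$, $t=\omega\rho^{-1/p}$ and $\xi=1/n$. Let $F(h)$ be the empirical CVaR of the observed values $\ell(h,z)\mathbf 1\{V(z)\le t\}$. This function is convex and is at most $t$ on $\mathcal H$. Minimize it using Lemma D.1(b).

Since $P(V>t)\le\rho$, at most $2\rho n$ clean observations have $V>t$, except with probability $e^{-\rho n/3}\le\delta/4$. On this event and that of Lemma D.2 with $\delta'=\delta/2$, we have $R_\alpha\le F+9\rho^\nu/\alpha$ on $\Gamma$.

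Bernstein's inequality for $(\ell(h^*,Z)\wedge t-\theta^*)_+$ gives, with probability at least $1-\delta/4$,
$$
F(h^*)\le R_\alpha(h^*)+\frac C\alpha\big(\sqrt{t^{2-p}\eta}+t\eta\big).
$$
Here the corruptions contribute at most $t\epsilon/\alpha$. The numbers $t\eta$, $t^{1-p}$ and $t\xi$ are all at most $\rho^\nu$, and the result follows. ∎

## C Computational Limits of Robustness

### C.1 Proof of Theorem 4.3

Each point of a random box is uniform on $[s]^r$, and both $h$ and $h_{-m}$ have average $1$. Hence $\mathbb E_\mu a=(r-\tfrac12)-(r-1)=\tfrac12$. Also $a\le rN$, because $0\le h\le N$.

Now let $h\in\mathcal H_0$. Let $h_{\le m}$ be the average of $h$ over coordinates $m+1,\dots,r$. Thus $h_{\le0}=1$ and $h_{\le r}=h$. Define
$$
J_m=\{u:\ h_{\le m}(u)>6r\,h_{\le m-1}(u)\},\qquad 
g_m=\min\{h,h_{-m}\}\,\mathbf 1_{J_m^c}.
$$

*A pointwise upper bound.* If $u$ belongs to some $J_m$, then that $g_m(u)$ vanishes and the other $r-1$ are at most $h(u)$. If $u$ belongs to no $J_m$, then $h(u)\le(6r)^r$. In both cases,
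$$
\sum_{m=1}^r g_m\le(r-1)h+(6r)^r. \tag{3}
$$

*A lower bound on lines.* Fix a line in direction $m$. On it, $h_{-m}$ is constant and $0\le g_m\le h_{-m}$. By (1), the average of
$$\min\{h,h_{-m}\}=h-(h-h_{-m})_+$$
over the line is at least $(1-\tau)h_{-m}$.

The function $h_{\le m-1}$ is also constant on the line, and it equals the average of $h_{\le m}$ there. By Markov's inequality, $J_m$ occupies at most a fraction $1/(6r)=\tau$ of the line. Therefore the average of $g_m$ over the line is at least $(1-2\tau)h_{-m}$.

*Sampling.* By Hoeffding's inequality, the average of $g_m$ over the $k$ points of this line indexed by $E_m$ is at least $(1-3\tau)h_{-m}$, except with probability $e^{-2k\tau^2}$. There are at most $rN$ lines in all directions together. Outside an event of probability $rNe^{-2k\tau^2}$, the estimate holds on all of them.

Averaging over the other sides of the box, and using $3\tau=1/(2r)$, then gives
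$$
\langle g_m\rangle_E\ge\Big(1-\frac1{2r}\Big)\langle h_{-m}\rangle_E\qquad\text{for every }m.
$$
Sum over $m$ and apply (3) to obtain $a(h,E)\le(6r)^r$. ∎

### C.2 The Hard Instances

Given $r$, $s$ and a support size $b$, set
$$
k=\lceil18r^2(p+1)\log(rN)\rceil,\qquad \Lambda=2(6r)^r,\qquad\beta=(rN)^{-p},
$$
$$
\sigma=r\Big(\frac{kb}s\Big)^{r-1},\qquad \kappa=\frac1{8\sigma\log(1/\beta)} .
$$
The exceptional probability in Theorem 4.3 is at most $(rN)^{-p}$. Consequently,
$$
\mathbb E_\mu\,a(h,E)_+^p\le(6r)^{rp}+1\le\Lambda^p\qquad(h\in\mathcal H_0). \tag{4}
$$

**Feasible sets.** Let $x$ be a probability distribution on $[s]$ with at most $b$ support points. Define
$$
v_x(u)=N\prod_{m=1}^r x(u_m),\qquad\mathcal H_x=\operatorname{conv}(\mathcal H_0\cup\{v_x\}).
$$
For $h=v_x$, the left side of (1) equals $x(T)\,(v_x)_{-m}$. Hence
$$
x(T)\le|T|/s+\tau\quad\Longrightarrow\quad v_x\text{ satisfies every inequality (1) with test }T. \tag{5}
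$$

Let $S_x$ be the set of boxes with at least $r-1$ sides meeting the support of $x$. Each side does so with probability at most $kb/s$, independently of the others. If two sides miss the support, then $v_x$ and every $(v_x)_{-m}$ vanish on the box. Thus
$$
\mu(S_x)\le\sigma,\qquad a(v_x,E)=0\quad\text{for }E\notin S_x. \tag{6}
$$

**Loss and distributions.** Fix $0<\rho\le\frac12\min\{\alpha,\kappa\eta\}$. An observation is either a box or a null symbol $\circ$. Put
$$
\ell(h,\circ)=0,\qquad\ell(h,E)=A\,a(h,E)_+,\qquad A=\frac{(M/\rho)^{1/p}}{\Lambda}.
$$
This loss does not depend on $x$. Let $P_0$ give mass $1-\rho$ to $\circ$ and mass $\rho\mu(E)$ to each box $E$. Obtain $P_x$ by multiplying the mass of each box in $S_x$ by $\beta$ and moving the removed mass to $\circ$.

**Normalization.** Use the coordinates $(N/\tau)(h(u)-1)$ for all points $u$ except one. On the unit ball of these coordinates, every value of $h$ is within $\tau$ of $1$. The left side of (1) then exceeds $\frac{|T|}sh_{-m}$ by at most $\tau/2\le\tau h_{-m}$, so this ball lies in $\mathcal H_0$. Every density has norm at most $12rN^2$.

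If $N\le d$ and $13r\le d$, the product of $\mathcal H_x$ with $[-1,1]^{d-N+1}$ therefore satisfies Assumption 2.1. The extra coordinates do not enter the loss, and we suppress them.

**Lemma C.1.** *Suppose $\Lambda\sigma^\nu\le1/8$. The instance $(\mathcal H_x,\ell,P_x)$ has the following properties.*

*(a) It satisfies Assumption 2.2.*

*(b) Every $h\in\mathcal H_0$ has excess risk at least $\Delta(\rho)/(4\Lambda)$.*

*(c) Suppose a learner returns a point of $\mathcal H_x\setminus\mathcal H_0$ with probability at least $1-\delta$ on this instance, against every adversary that ignores the sample. Then it does so with probability at least $5/8$ when its data are drawn from $P_0^n$.*

*Proof.* (a) For $h\in\mathcal H_0$, inequality (4) gives $\mathbb E_{P_x}\ell^p\le\rho A^p\Lambda^p=M$. At $v_x$, (6) gives $\mathbb E_{P_x}\ell^p\le\rho A^p\beta(rN)^p\le M$. The moment is convex in $h$, so the bound holds on $\mathcal H_x$.

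(b) The loss is nonzero with probability at most $\rho\le\alpha$, so $R_\alpha=\mathbb E_{P_x}\ell/\alpha$. For $h\in\mathcal H_0$, Hölder's inequality and (4) give
$$
R_\alpha(h)\ge\frac{\rho A}\alpha\Big(\mathbb E_\mu a-\mathbb E_\mu[a_+\mathbf 1_{S_x}]\Big)\ge\frac{\rho A}\alpha\Big(\frac12-\Lambda\sigma^\nu\Big)\ge\frac{3\rho A}{8\alpha}.
$$
By (6),
$$R_\alpha(v_x)\le\frac{\rho A}\alpha\,\beta\sigma rN\le\frac{\rho A}{8\alpha}.$$
The difference is at least $\rho A/(4\alpha)=\Delta(\rho)/(4\Lambda)$.

(c) Our choice of $\rho$ gives $\rho\sigma\log(1/\beta)\le\eta/16$. Also $\log(1/\beta)\ge1$. Let $f$ be the learner's failure probability under $P_0^n$.

First suppose $\epsilon\ge\eta/2$, and put $\epsilon'=2\rho\sigma\le\epsilon/4$. Since $\rho\le1/2$,
$$P_x(\circ)\le1-\rho+\rho\sigma\le(1+\epsilon')P_0(\circ).$$
On boxes, $P_x\le P_0$. Hence $P_0=(1-\epsilon')P_x+\epsilon'P'$ for some distribution $P'$.

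The adversary marks each index independently with probability $\epsilon'$. If at most $\epsilon n$ indices are marked, it replaces those observations by independent draws from $P'$. Otherwise it does nothing, which by Markov's inequality has probability at most $1/4$. The observed data are thus within total variation distance $1/4$ of $P_0^n$. Therefore $f\le\delta+1/4\le3/8$.

In the remaining case, $\log(1/\delta)\ge n\eta/2$, and we use no contamination. The atom $\circ$ contributes a nonpositive term to the divergence, so
$$
\mathrm{KL}(P_0^n\,\|\,P_x^n)\le n\rho\sigma\log(1/\beta)\le\tfrac18\log(1/\delta).
$$
The data-processing inequality gives $f\log(1/\delta)\le\mathrm{KL}(P_0^n\,\|\,P_x^n)+\log2$. Since $\delta\le1/16$, we get $f\le\frac18+\frac14$. ∎

### C.3 Proof of Theorem 4.1

Consider a learner making at most $Q\ge1$ queries. For the moment leave $r$ free, and set
$$s=\lfloor d^{1/r}\rfloor,\qquad b=\lceil18r^2\log(4QN)\rceil,\qquad\rho=\tfrac12\min\{\alpha,\kappa\eta\}.$$
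Let $x$ be the empirical distribution of $b$ independent uniform points of $[s]$. By Hoeffding's inequality and (5), $v_x$ violates any fixed defining constraint of $\mathcal H_0$ with probability at most $e^{-2b\tau^2}\le1/(4QN)$. It always satisfies nonnegativity and normalization.

Fix an oracle for $\mathcal H_0$ that separates infeasible points by returning a violated defining constraint. Each of its answers has a *certificate*: a list of at most $N$ defining constraints such that, if $v_x$ satisfies them, the answer is also correct for $\mathcal H_x$. The certificates are as follows.

- The answer "feasible" needs no constraints.
- A separating constraint certifies itself.
- For maximization and projection, the optimality condition places a vector in the cone generated by the active constraint normals. By Carathéodory's theorem, at most $N$ of them suffice.

Equip $\mathcal H_x$ with an oracle that gives the same answer whenever that answer is correct for $\mathcal H_x$.

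Run the learner on $\mathcal H_0$ with data from $P_0^n$. This run is independent of $x$. Collect the certificates of its queries. If its output lies outside $\mathcal H_0$, add one constraint that the output violates. There are at most $QN+1\le2QN$ constraints in total, so $v_x$ satisfies all of them with probability at least $1/2$.

On that event, the run on $\mathcal H_x$ with the same data and random bits is identical. Its output lies either in $\mathcal H_0$ or outside $\mathcal H_x$. By averaging, there is a fixed $x$ for which the learner, given $\mathcal H_x$ and data from $P_0^n$, returns a point of $\mathcal H_x\setminus\mathcal H_0$ with probability at most $1/2$.

Provided $\Lambda\sigma^\nu\le1/8$, Lemma C.1 now shows that on $(\mathcal H_x,\ell,P_x)$, against some adversary and with probability greater than $\delta$, the excess risk is at least
$$
\frac{\Delta(\rho)}{4\Lambda}\ge\frac{\Delta(\kappa\eta)}{8\Lambda}. \tag{7}
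$$

For the first claim, take $r=\lceil3/\gamma\rceil$ and $\log Q\le d^{1/r^2}$. Then $\Lambda$ is constant, $k=O(\log d)$ and $b=O(d^{1/r^2})$. Consequently,
$$
\sigma=O\big((\log d)^r\,d^{-1+2/r}\big). \tag{8}
$$
Since $2/r\le2\gamma/3$, for large $d$ we have $\Lambda\sigma^\nu\le1/8$ and $\kappa\ge d^{1-\gamma}$. Thus (7) proves the claim with $c=1/(8\Lambda)$.

For $Q\le d^a$, take $r=\lceil\sqrt{\log d/\log\log d}\,\rceil$. Both $k$ and $b$ are now polylogarithmic in $d$. Each of $\Lambda$, $(2kb)^r$ and $d^{1/r}$ is at most $\exp(O(\sqrt{\log d\log\log d}))$. Moreover,
$$\sigma\le r(2kb)^r\,d^{-1+1/r}.$$
Hence $\Lambda\sigma^\nu\le1/8$ for large $d$, and $\kappa\ge d\exp(-O(\sqrt{\log d\log\log d}))$. Since $\Delta(t\rho)\ge t\Delta(\rho)$ for $t\le1$, the second claim follows from (7). ∎

### C.4 Proof of Theorem 4.2

We encode assignments as sparse distributions in such a way that any failed test reveals the assignment. The construction composes the code of [9, 20] with a random table.

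**Lemma C.2.** *Fix $r$ and $\tau=1/(6r)$, and let $s=w^{3r}$ with $w$ large. In randomized polynomial time, with success probability at least $0.99$, one can construct:*

- *a polynomial-time map $\pi\mapsto x_\pi$ from $\{0,1\}^w$ to distributions on $[s]$ with at most $w^3$ support points;*
- *a deterministic polynomial-time decoder that, for every $T\subset[s]$, lists all $\pi$ with $x_\pi(T)>|T|/s+\tau$.*

*Proof.* Let $t=3r+1$. Choose a prime $q\in[2tw^2/\tau,\,4tw^2/\tau]$ and an irreducible polynomial $\Pi\in\mathbb F_q[Y]$ of degree $w$. Regard $\pi$ as the coefficient vector of a polynomial $f$ of degree less than $w$. Put
$$f_i=f^{w^i}\bmod\Pi,\qquad C_\pi(y)=(f_0(y),\dots,f_{t-1}(y))\in\mathbb F_q^t.$$
Let $D=\lceil2\tau^{-2}\log(4q^t)\rceil$, and choose a uniformly random table $G:\mathbb F_q^t\to[s]^D$. Define $x_\pi$ as the law of a uniform entry of $G(C_\pi(y))$, for uniform $y\in\mathbb F_q$. Its support has size at most $qD\le w^3$.

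For a test $T$, let $W_T$ be the set of $z\in\mathbb F_q^t$ for which more than a fraction $|T|/s+\tau/2$ of the entries of $G(z)$ lie in $T$. The events $\{z\in W_T\}$ are independent, and each has probability at most $e^{-D\tau^2/2}\le1/(4q^t)$. Therefore
$$
\mathbb P(\exists T:\ |W_T|\ge s)\le2^s\,q^{ts}\,(4q^t)^{-s}=2^{-s}.
$$
Assume this event does not occur.

Given $T$, compute $W_T$ by enumeration. Since $|W_T|<w^t$, linear algebra gives a nonzero polynomial $\Phi(Z_0,\dots,Z_{t-1})$ over $\mathbb F_q$ that vanishes on $W_T$ and has degree less than $w$ in each variable.

Suppose $x_\pi(T)>|T|/s+\tau$. Then $C_\pi(y)\in W_T$ for more than $\tau q/2\ge tw^2$ values of $y$. The polynomial $\Phi(f_0,\dots,f_{t-1})$ has degree less than $tw^2$, so it is zero. Reducing modulo $\Pi$ shows that $f$ is a root, in the field $\mathbb F_q[Y]/\Pi$, of
$$\Phi(Z,Z^w,\dots,Z^{w^{t-1}}).$$
This polynomial has degree less than $w^t$. It is nonzero because base-$w$ expansions are unique. Its roots can be found in deterministic time polynomial in $q$ and $w^t$ [2], and each can then be checked. ∎

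*Proof of Theorem 4.2.* We use two published results.

- If a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ [23].
- For rational polytopes of polynomial facet complexity, polynomial-time separation and linear optimization are equivalent. An optimal dual solution, supported on polynomially many inequalities returned by the separation routine, can also be found in polynomial time [8, Sections 6.4–6.5].

The second result applies to $\mathcal H_0$, because on each line the most violated test is $\{u_m:h(u)>h_{-m}(u)\}$.

Let $\phi$ be a formula in $w$ variables with a unique satisfying assignment $\pi$. By adding variables with forced values, we may take $w$ to be a large power of two. Set $r=\lceil3/\gamma\rceil$, $s=w^{3r}$, $d=N=s^r$ and $b=w^3=d^{1/r^2}$. Estimate (8) applies, so $\Lambda\sigma^\nu\le1/8$ and $\kappa\ge d^{1-\gamma}$. Apply Lemma C.2 and put $x=x_\pi$.

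We can write a polynomial-time oracle program for $\mathcal H_x$ without knowing $\pi$. On each query, the program does the following.

1. It computes an answer for $\mathcal H_0$ and a certificate of polynomial size.
2. It decodes every test in the certificate and evaluates $\phi$ on all the listed assignments.
3. If none satisfies $\phi$, it returns the answer from step 1. By (5), $v_x$ satisfies the certificate, so this answer is correct for $\mathcal H_x$.
4. Otherwise it has found $\pi$ and can compute $v_x$. It optimizes over $\mathcal H_x$ by comparing $v_x$ with the optimum over $\mathcal H_0$. It separates using the equivalence above.

Choose $\rho$ to be a power of two between $\frac18$ and $\frac12$ times $\min\{\alpha,d^{1-\gamma}\eta\}$. Take $A=1$, and give the learner a rational moment bound $M\in[\rho\Lambda^p,2\rho\Lambda^p]$. By Lemma C.1(a) and (b), the instance is valid, and every point of $\mathcal H_0$ has excess risk at least $c'\Delta(d^{1-\gamma}\eta)$ for some $c'=c'(\lambda,\gamma)>0$.

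The distribution $P_0$ does not depend on $\pi$ and can be sampled in polynomial time. Run the assumed learner on the oracle program and a sample from $P_0^n$. By Lemma C.1(c), with probability at least $5/8$ it returns a point $\widehat h\in\mathcal H_x\setminus\mathcal H_0$.

Find an inequality (1) that $\widehat h$ violates, and let $T$ be its test. Since $\widehat h$ is a convex combination of $v_x$ and a point of $\mathcal H_0$, the point $v_x$ violates the same inequality. By (5), $x_\pi(T)>|T|/s+\tau$. Decoding $T$ therefore recovers $\pi$, and $\mathrm{NP}=\mathrm{RP}$. ∎

## D Auxiliary Results

**Lemma D.1 (Rounding and minimization).** *Let $\xi\in(0,1)$ and $\Gamma=\mathcal H\cap(\xi/d)\mathbb Z^d$. Let $F\ge0$ be convex on $\mathcal H$, and put $\bar F=\max_iF(\pm e_i)$.*

*(a) From any $h\in\mathcal H$ one can compute $h'\in\Gamma$ with $F(h')\le F(h)+\xi\bar F$.*

*(b) Given values and subgradients of $F$, one can find $h'\in\Gamma$ with $F(h')\le\min_{\mathcal H}F+2\xi\bar F$, in time polynomial in $d$ and $\log(1/\xi)$.*

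*Proof.* The unit $\ell_1$ ball $B_1$ lies in $\mathcal H$, and $F\le\bar F$ on it.

(a) The lattice point nearest to $(1-\xi)h$ has the form $(1-\xi)h+\xi y$ with $y\in B_1$. Apply convexity and $F\ge0$.

(b) Let $h_F$ minimize $F$. The set $(1-\xi)h_F+\xi B_1\subset\mathcal H$ contains a ball of radius $\xi/\sqrt d$, and $F\le F(h_F)+\xi\bar F$ on it.

Run the ellipsoid method from $B(0,(d+1)^3)$, using bisection if $d=1$. Cut with the separation oracle at infeasible centers and with a subgradient at feasible ones. A zero subgradient identifies a minimizer. Otherwise, after $O(d^2\log(2d/\xi))$ steps the ellipsoid has smaller volume than that ball, so some point of the ball has been cut off. This point is feasible, so the cut was made at a feasible center with no larger value of $F$. Apply (a) to the best feasible center. ∎

**Lemma D.2 (Truncated empirical CVaR).** *Suppose Assumption 2.2 holds with $M=1$ and $p\le2$. Let $\Gamma\subset\mathcal H$ be finite and $\rho\in(0,1)$, and put $B=\rho^{-1/p}$. If $\rho n\ge\log(4|\Gamma|/(\rho\delta'))$, then the following holds with probability at least $1-\delta'$. For every $h\in\Gamma$, every $j\ge0$, and every list $y_1,\dots,y_n\ge0$ that differs from $(\ell(h,Z_i))_{i\le n}$ in at most $j\rho n$ places, the empirical CVaR of $(y_i\wedge B)_{i\le n}$ is within $(6+j)\rho^\nu/\alpha$ of $R_\alpha(h)$.*

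*Proof.* Note that $B\rho=B^{1-p}=\rho^\nu$. For $\theta\ge0$, the variable $(\ell(h,Z)\wedge B-\theta)_+$ lies in $[0,B]$ and has second moment at most $B^{2-p}=B^2\rho$. By Bernstein's inequality, its sample mean is within $3B\rho$ of its expectation, except with probability $2e^{-\rho n}$.

Take a union bound over $h\in\Gamma$ and the at most $2/\rho$ multiples of $B\rho$ in $[0,B]$. Both means are $1$-Lipschitz in $\theta$ and vanish for $\theta\ge B$. They therefore differ by at most $5B\rho$ for all $\theta\ge0$.

Removing the truncation changes the expectation by at most $\mathbb E(\ell-B)_+\le B^{1-p}$. Altering $j\rho n$ entries changes the sample mean by at most $jB\rho$. The two Rockafellar–Uryasev objectives thus differ by at most $(6+j)\rho^\nu/\alpha$ for every $\theta\ge0$, and so do their minima. ∎
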